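# On the Limits of Embeddings in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathfollowing methods sometimes have to jump between connected components of the set of generalized critical points. We show that no modification of the embedding within a wide class removes this need. The embeddings considered evaluate finitely many derivatives of the data at a fixed number of points in a fixed ball. They are given by semialgebraic (or o-minimal) formulas, start at points independent of the objective, and generically produce curves. Additional variables are allowed.

Let the feasible set $M$ be compact and connected, with polynomial constraints satisfying the Mangasarian-Fromovitz condition. If $\dim M\ge3$, every such embedding misses the local minimizer for an open set of objectives that have only one. If $\dim M\ge4$, an embedding that reaches a stationary point for generic smooth objectives exists if and only if the Euler characteristic of $M$ is nonzero. The proof shows that a connected solution set has to obey the rules of Bennett's reversible pebble game.

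Keywords: Nonlinear optimization, pathfollowing methods, jumps, Euler characteristic, o-minimal structures, reversible pebble game

## 1 Introduction

Consider the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ g_j(x)\le0,\ j\in J\},$$

with $I=\{1,\dots,m\}$ and $J$ finite. We put $\nu:=n-m$ and assume throughout:

**(M)** The $h_i,g_j$ are polynomials, $M$ is non-empty, compact and connected, and the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds on $M$.

An embedding joins an easy problem $P(0)$ to $(P)$ by a family $P(t)$. The standard embedding uses the objective $tf(x)+(1-t)\|x-x^0\|^2$. For generic data the set $\Sigma_{gc}$ of generalized critical (g.c.) points of such a family is one-dimensional [16]. One follows it from a known point in order to arrive at

(A) a local minimizer, (B) a stationary point, or (C) a g.c. point of $(P)$.

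If the connected component of the starting point does not lead there, one has to jump to another component, usually by a descent method [13].

Fandom Noubiap [7] modifies the standard embedding in several ways and shows by examples that this can reduce the number of components. That paper obtains a path to a stationary point under the Enlarged MFCQ (EnMFCQ), which forces $M$ to be homeomorphic to a ball. It also gives an example in which the path succeeds without the EnMFCQ. Penalty and multiplier embeddings (see the references in [7]), probability-one homotopies [5] and embeddings with further jumps [14] pursue the same aims. This suggests a question about all embeddings at once: *for which problems can a modification of the embedding make jumps unnecessary?*

We answer it for *finite embeddings* (Definitions 2.1 and 2.2). Such an embedding may use additional variables and random parameters. It may also use derivatives of any fixed order at any fixed number $r$ of points of a ball. Its formulas must be o-minimal, its starting points must not depend on $f$, and its solution set must generically be one-dimensional. Under (M) we prove the following.

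1. If $\nu\ge3$, no finite embedding achieves (A). It fails for an open set of objectives with a single local minimizer. On a ball, three stationary points are enough (Theorem 4.2).
2. If $\nu\ge4$, then (B) can be achieved if and only if $\chi(M)\ne0$. In that case the standard embedding with fixed constraints achieves it, when started at all stationary points of $P(0)$ (Theorem 4.3). For $J=\emptyset$ this also settles (C).
3. If $n\ge3$, the EnMFCQ cannot be weakened to the absence of infeasible local minimizers of the constraint function (Theorem 4.5).
4. Our counterexamples contain a chain of $L$ valleys. On a ball, the number of evaluation points needed to pass it is $\log_2L+O(1)$ (Theorem 5.2).

With random parameters, failure means failure with probability above $1-\varepsilon$, for any prescribed $\varepsilon>0$. The negative results also extend to embeddings with several parameters.

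It is easy to hide a global minimizer in a small hole, but this defeats descent methods too. In our examples on a ball, the gradient flow finds the global minimizer from almost every starting point. The obstacle is peculiar to pathfollowing. A curve defined by equations can be followed backwards, whereas a descent method may forget where it came from.

The closest earlier results belong to complexity theory. Finding stationary points without constraints [15], and finding second-order stationary points (see [18]), are complete for the local search class PLS. In the black-box model PLS does not reduce to the usual path arguments (see [12]). These results concern arguments in which all end points of a given kind, on all paths, must be solutions. They do not restrict the component of the starting point, which in the discrete setting can carry out any polynomial-space computation [11]. That component is our subject.

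We borrow several ideas. Long hidden valleys go back to Aldous [1]. The pebble game is Bennett's [3], its lower bound is due to Li and Vitányi [19], and Frank and Ammer [9] used it for oracle lower bounds on reversible machines. The positive half of item 2 is Browder's continuation argument [4]; compare [10].

Chapter 2 contains the definitions and the results we quote. Chapter 3 gives the main construction, and Chapter 4 derives items 1–3. Chapter 5 treats restarts, and Chapter 6 collects conclusions. The pebble game is in Appendix I.

## 2 Theoretical Background

Fix a closed ball $B\supset M$ and an o-minimal expansion of the real field. "Definable" refers to this structure. The reader may think of semialgebraic sets, but $\exp$ and $\log$ may be admitted as well. We use the standard facts on definable sets [6]: $C^1$ cell decomposition, definable choice, invariance of dimension under closure, and the formula for fibre dimensions. By $j^kf(x)$ we denote the list of partial derivatives of $f$ at $x$ of orders $0,\dots,k$.

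**Definition 2.1** A *finite embedding* of order $k$ with $r$ evaluation points consists of a definable parameter set $\Omega$, a definable family of finite sets $X^0(\omega)\subset B$, $\omega\in\Omega$, and a definable set $S$. Its *solution set* for $f\in C^k(B)$ is

$$\Sigma(f,\omega):=\{y=(x^1,\dots,x^r,\tilde y)\in B^r\times\mathbb R^{\tilde n}\mid(\omega,y,j^kf(x^1),\dots,j^kf(x^r))\in S\}.$$

We call $x^1,\dots,x^r$ the *evaluation points* of $y$.

- The *trace* $\Gamma(f,\omega)\subset B$ is the set of all evaluation points of all $y\in\Sigma(f,\omega)$.
- A *starting element* is a $y\in\Sigma(f,\omega)$ whose evaluation points all lie in $X^0(\omega)$.
- The *reach* $\mathcal R(f,\omega)$ is the set of evaluation points of all $y$ in the connected components of the starting elements.

**Definition 2.2** A parameter $\omega$ is *$p$-regular* if the functions $f$ for which $\Gamma(f,\omega)$ has Hausdorff dimension at most $p$ are dense in $C^{k+1}(B)$. A *$p$-parametric embedding* is a finite embedding together with a Borel probability measure $\mu$ on $\Omega$ for which almost every $\omega$ is $p$-regular. A point mass $\mu$ gives a deterministic method.

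**Remark 2.3** The vector $\tilde y$ holds $t$, multipliers, slacks and other auxiliary variables. The fixed constraints of $(P)$ are part of $S$. We count the point returned by the method among the evaluation points.

Feasibility, activity of a constraint and linear dependence of gradients are semialgebraic conditions on jets. So the sets $\Sigma_{gc}$ and $\Sigma_{stat}$ of the embeddings in [7], restricted to $x\in B$ and $t\in[0,1)$, have the form above, with $k=1$, $x^1=x$ and $x^2=x^0$. Limits as $t\to1$ are covered because our negative results concern the closure of the reach.

Suppose that, for each $f$, the family is regular in the sense of [16] for almost all $\omega$, as in [7, Theorem 4.1]. Applying this to a countable dense set of functions $f$ shows that almost every $\omega$ is 1-regular.

**Theorem 2.4** (cf. [22, Chapters 3 and 5]) For a definable family of subsets of a bounded set there is a constant $\Lambda$ with the following property. Each member of dimension at most $p$ can be covered by $\Lambda\epsilon^{-p}$ balls of radius $\epsilon$, for every $\epsilon\in(0,1]$.

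Let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree less than $r(k+1)$, with a Euclidean norm. From now on $K$ is an integer with $K\ge r(k+1)+2$.

**Theorem 2.5** (Kergin interpolation [17], [20]) There is a constant $C_0$ such that, for all $\tilde f\in C^K(B)$ and all $x^1,\dots,x^r\in B$, some $\theta\in\Pi$ satisfies $j^k\theta(x^l)=j^k\tilde f(x^l)$ for all $l$ and $\|\theta\|\le C_0\|\tilde f\|_{C^K}$.

**Theorem 2.6** (Asimov [2]) Let $W$ be a compact connected smooth manifold, possibly with boundary, with $\dim W\ge4$ and $\chi(W)=0$. Then $W$ has a round handle decomposition. Hence there is a smooth function on $W$, constant, maximal and regular on $\partial W$, whose critical set consists of finitely many circles. Near each circle it has the form

$$\alpha-\|u\|^2+\|v\|^2\quad\text{in coordinates }(z,u,v)\in(\mathbb R/\mathbb Z)\times\mathbb R^\lambda\times\mathbb R^d.\tag{2.1}$$

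Asimov's hypothesis is the existence of a nowhere vanishing vector field pointing outwards along $\partial W$. By Hopf's theorem this is equivalent to $\chi(W)=0$.

**Definition 2.7** A stationary point of $(P)$ is *simple* if no inequality is active there and it is a nondegenerate critical point of $f$ on $\{h=0\}$. Its *index* is its Morse index.

A smooth function $f_0$ is *round* if its stationary points on $M$ form finitely many simple points and finitely many circles. On the circles no inequality may be active, and near each of them $f_0$ must have the form (2.1) on $\{h=0\}$.

By (M), the Lagrange multipliers are bounded in terms of $\|Df\|$. Therefore the set of pairs $(f,x)$ with $x$ stationary for $f$ is closed in $C^1(B)\times M$.

## 3 On the limits of finite embeddings

### 3.1 Preliminary outline

We shall dig a chain of valleys $T_1,\dots,T_L$. Each valley begins wide, becomes very narrow, and ends at a random place inside the wide beginning of the next one. Descent passes through the chain without difficulty.

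For an embedding, the position of $T_i$ can be read off in $T_{i-1}$ and in $T_i$. A curve defined without this information misses $T_i$. Hence $T_i$ can be entered, *or vacated*, only while an evaluation point stays in $T_{i-1}$. This is the rule of the pebble game, and it bounds the distance that $r$ points can travel. Auxiliary variables cannot store a position, because they too must be determined by the equations.

First we transfer regularity to the special functions that we need. For $\beta>0$ put

$$\Gamma_\beta(\varphi,\omega):=\operatorname{cl}\bigcup_{\theta\in\Pi,\ \|\theta\|<\beta}\Gamma(\varphi+\theta,\omega),\qquad\Gamma_0(\varphi,\omega):=\bigcap_{\beta>0}\Gamma_\beta(\varphi,\omega).$$

These sets are compact. By Theorem 2.5,

$$\Gamma(\varphi+\tilde f,\omega)\subset\Gamma_\beta(\varphi,\omega)\quad\text{whenever }C_0\|\tilde f\|_{C^K}<\beta.\tag{3.1}$$

**Lemma 3.1** Let $\omega$ be $p$-regular and let $\varphi\in C^K(B)$ be definable. Then $\dim\Gamma_0(\varphi+\theta,\omega)\le p$ for almost all $\theta\in\Pi$.

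**Proof:** We first prove this for $\Gamma$ in place of $\Gamma_0$. Suppose it fails. Cell decomposition and definable choice then give an open set of pairs $(\theta,z)\in\Pi\times\mathbb R^{p+1}$ and a $C^1$ map $x(\theta,z)\in B^r$ on it with these properties:

- $x(\theta,z)$ is the tuple of evaluation points of an element of $\Sigma(\varphi+\theta,\omega)$;
- for some $l$, the map $z\mapsto x^l(\theta,z)$ is an immersion;
- the pattern of coincidences among $x^1,\dots,x^r$ is constant.

Work near a point $(\theta_0,z_0)$. Evaluation of $k$-jets at the distinct points of $x(\theta,z)$ is a surjective linear map on $\Pi$. Its pseudoinverse gives an interpolation operator $I_{\theta,z}$ with values in $\Pi$.

Let $f$ be $C^{k+1}$-close to $\varphi+\theta_0$. Then $(\theta,z)\mapsto I_{\theta,z}(f-\varphi-\theta_0)$ is $C^1$-small. So the equation

$$\theta=\theta_0+I_{\theta,z}(f-\varphi-\theta_0)$$

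has a solution $\theta(z)$ that is $C^1$-close to the constant $\theta_0$. The functions $f$ and $\varphi+\theta(z)$ have the same $k$-jets at the points $x(\theta(z),z)$. Thus $\Gamma(f,\omega)$ contains the image of the immersion $z\mapsto x^l(\theta(z),z)$. This holds for an open set of $f$, contradicting $p$-regularity.

Hence there is an open definable set $\Pi'\subset\Pi$ of full measure such that

$$A:=\{(\theta,x)\mid\theta\in\Pi',\ x\in\Gamma(\varphi+\theta,\omega)\}$$

has dimension at most $\dim\Pi+p$. The same bound holds for $\operatorname{cl}A$, so almost all of its fibres have dimension at most $p$. For $\theta\in\Pi'$ this fibre is $\Gamma_0(\varphi+\theta,\omega)$. ∎

### 3.2 A chain of valleys

Let $\psi(v):=\max\{0,1-\|v\|^2\}^{K+1}$ on $\mathbb R^d$. Choose $\kappa\in(0,\frac12)$ such that $\psi\ge\frac12$ and $D^2\psi$ is negative definite for $\|v\|\le2\kappa$.

Let $\tau=0$ on $(-\infty,0]$ and $\tau=1$ on $[1,\infty)$, with $\tau'(s)$ proportional to $s^K(1-s)^K$ on $[0,1]$. Put $\bar\tau:=\max\tau'\ge1$. Both $\psi$ and $\tau$ are semialgebraic and of class $C^K$.

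The chain depends on an integer $L\ge1$, on widths $0<\rho\le1$ and $0<w\le\kappa\rho$, and on points $c_i,e_i$ ($1\le i\le L+1$) of the closed unit ball of $\mathbb R^d$. Put $c_0:=a_0:=0$, $a_i:=c_i+\kappa\rho e_i$ and $\ell:=3L+4$. For $0\le i\le L$ define

$$\rho_i(s):=\rho+(w-\rho)\,\tau(s-3i-1),\qquad\gamma_i(s):=c_i+(a_{i+1}-c_i)\,\tau(s-3i-2),$$

$$V_i(s,v):=2^i\big(\tau(s-3i)-\tau(s-3i-3)\big)\,\psi\!\left(\frac{v-\gamma_i(s)}{\rho_i(s)}\right).$$

In four successive unit intervals the bump $V_i$ appears at $c_i$, narrows, moves to $a_{i+1}$, and disappears. Its support lies in $[3i,3i+4]\times\{\|v\|<3\}$. For $s\in[0,\ell]$ put

$$V:=1-\tau(s)+\sum_{i=0}^LV_i,\qquad G(s,v):=-s-\ell\,V(s,v).\tag{3.2}$$

We have $V=1$ at $s=0$ and $V=0$ at $s=\ell$, and the derivatives of $V$ of orders $1,\dots,K$ vanish there. So $G$ is a $C^K$ function on $(\mathbb R/\ell\mathbb Z)\times\mathbb R^d$. Also $0\le V\le2^L$, and hence $|G|\le\ell(1+2^L)$.

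**Lemma 3.2** Fix $L,\rho,w$. For all sufficiently small $\delta>0$ and all choices of the $c_i,e_i$, the function $G+\delta\|v\|^2$ has exactly two critical points. They are nondegenerate, have indices 0 and 1, and satisfy $V_L>0$.

**Proof:** For $\|v\|\ge3$ the $v$-gradient is $2\delta v\ne0$. For $s\in[0,1]$ we have $V=1-\tau+\tau\psi(v/\rho)$. The $v$-gradient is then a positive multiple of $v$, and at $v=0$ the $s$-derivative is $-1$.

It remains to treat the compact set $1\le s\le\ell$, $\|v\|\le3$. The parameters $c_i,e_i$ also range over a compact set. So it suffices to prove the assertion there for $G$ itself.

*Case I: $s\in[3i+1,3i+3]$, $0\le i\le L$.* Here $V=2^i\psi((v-\gamma_i)/\rho_i)$. If $D_vG=0$, then $D\psi$ vanishes at the argument, and so $D_sG=-1$.

*Case II: $s\in[3i,3i+1]$, $1\le i\le L$.* Here

$$D_sV=\tau'(s-3i)\left[2^i\psi\Big(\frac{v-c_i}{\rho}\Big)-2^{i-1}\psi\Big(\frac{v-a_i}{w}\Big)\right].$$

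On the support of the second bump, $\|v-c_i\|\le\kappa\rho+w\le2\kappa\rho$. Thus the bracket is non-negative and $D_sG\le-1$.

*Case III: $s\in[\ell-1,\ell]$.* Here $V=2^L(1-\tau)\psi((v-a_{L+1})/w)$, with $\tau=\tau(s-\ell+1)$, and $D_sG=-1+\ell2^L\tau'\psi$. At a critical point $\tau'\psi>0$. Then $D_vG=0$ forces $v=a_{L+1}$, and $\ell2^L\tau'=1$.

This equation has exactly two solutions, with $\tau''>0$ at the first and $\tau''<0$ at the second. At both points the mixed derivatives vanish and $D_v^2G$ is positive definite. ∎

**Lemma 3.3** Let $1\le i\le L$. Let $E\subset\mathbb R\times\mathbb R^d$ be a fixed definable set that can be covered by $\Lambda\epsilon^{-p}$ balls of radius $\epsilon$ for each $\epsilon\in(0,1]$. Fix $c_{i+1}$, and let $c_i,e_{i+1}$ be independent and uniform in the unit ball. Then

$$\operatorname{Prob}(E\cap\operatorname{supp}V_i\ne\emptyset)\le\Lambda\left(2^d\rho^{d-p}+\Big(\frac{10\bar\tau}{\kappa\rho}\Big)^dw^{d-p}\right).\tag{3.3}$$

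**Proof:** Every point of the support satisfies $\|v-c_i\|\le\rho$ or $\|v-\gamma_i(s)\|\le w$.

A ball of radius $\rho$ about $(s_0,v_0)$ meets the first set only if $\|c_i-v_0\|\le2\rho$. This has probability at most $(2\rho)^d$.

The curve $\gamma_i$ is $3\bar\tau$-Lipschitz. So a ball of radius $w$ about $(s_0,v_0)$ meets the second set only if $\|\gamma_i(s_0)-v_0\|\le5\bar\tau w$. Now

$$\gamma_i(s_0)=(1-\tau)c_i+\tau\kappa\rho\,e_{i+1}+\tau c_{i+1},\qquad\tau=\tau(s_0-3i-2).$$

One of the coefficients $1-\tau$ and $\tau\kappa\rho$ is at least $\kappa\rho/2$. The probability is therefore at most $(10\bar\tau w/(\kappa\rho))^d$. Summing over the two coverings gives (3.3). ∎

### 3.3 Stationary points outside the reach

**Theorem 3.4** Let a $p$-parametric embedding and $\varepsilon>0$ be given. Let $f_0$ be a round function with $\max\{\lambda,d\}>p$ for each of its circles. Then there are a non-empty open set $U\subset C^K(B)$ and a set $\Omega'\subset\Omega$ with $\mu(\Omega')>1-\varepsilon$ such that, for all $f\in U$:

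(i) All stationary points of $f$ are simple. There is one for each isolated stationary point of $f_0$, with the same index. There are two for each circle, with indices $\lambda$ and $\lambda+1$.

(ii) For $\omega\in\Omega'$, none of the points belonging to the circles lies in $\operatorname{cl}\mathcal R(f,\omega)$.

**Proof:** *Step 1: a semialgebraic model.* We may replace $f_0$ by a semialgebraic $C^K$ function with the same types of stationary points and circles, and with the following property. The circles have disjoint open neighbourhoods $N\subset\mathbb R^n$, called tubes, on which all $g_j<0$. Each tube has a semialgebraic $C^K$ chart $(z,u,v,Ch)$ onto $(\mathbb R/\mathbb Z)\times\{q<3\}$, where

$$q:=\|u\|^2+\|v\|^2+\|Ch\|^2,$$

and $f_0$ is given by (2.1) on all of $N$.

To see this, note that $Dh$ has full rank. So the coordinates (2.1) can be extended, and completed by $h$, to a chart in $\mathbb R^n$. Change $f_0$ off $\{h=0\}$ so that (2.1) holds in this chart. Multiply $f_0$ by $C^2$ and $u,v$ by $C$, with $C$ so large that the charts cover $q\le6$.

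Approximate $z,u,v$ in $C^1$ by semialgebraic $C^K$ maps, using polynomials and piecewise polynomial cut-offs. Together with $Ch$ they still form a chart on $q<5$. Approximate $f_0$ in $C^2$ by a polynomial. Use the expression (2.1) in the new coordinates for $q\le3$, use the polynomial outside $q\le4$, and interpolate by a cut-off. The result is $C^1$-close to $f_0$, and $C^2$-close near the isolated stationary points. So no new stationary points arise.

*Step 2: insertion of the chains.* Take any $L\ge3\cdot2^r$. Fix $b>0$ with $b\bar\tau\ell(1+2^L)<1$. In each tube put $s:=\ell z$ and $\zeta:=1-\tau(q-1)$, and define

$$\varphi:=f_0+b\,\zeta\,G(s,v/\eta),\qquad0<\eta<\tfrac16.\tag{3.4}$$

Each tube has its own points $c_i,e_i$; we write $c,e$ for all of them. Outside the tubes, $\varphi:=f_0$.

Formula (3.4) is used when $d>p$. Otherwise $\lambda>p$, and we use $f_0-b\zeta G(s,u/\eta)$. The second case is symmetric to the first, so we write out only the first.

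There is no stationary point with $1\le q\le2$. Indeed, on $\{h=0\}$ we then have $\|u\|^2\ge\frac12$ or $\|v\|^2\ge\frac12$. In the first case

$$D_u\varphi\cdot u=-2\|u\|^2(1+b\tau'G)\ne0.$$

In the second case $G$ is locally independent of $v$, and $D_v\varphi\cdot v=2\|v\|^2(1-b\tau'G)\ne0$.

For $q\le1$, with $\bar v=v/\eta$ and $\delta=\eta^2/b$, we have

$$\varphi=\alpha-\|u\|^2+b\big(G(s,\bar v)+\delta\|\bar v\|^2\big).$$

Let $T_i\subset N$ be the compact support of $\zeta V_i(s,v/\eta)$. By Lemma 3.2, for small $\eta$ the function $\varphi$ satisfies (i), and its two stationary points in $N$ lie in the interior of $T_L$. Both facts persist under $C^2$-small perturbations, uniformly in $c,e$.

*Step 3: choice of the parameters.* For a tube $N$ and $2\le i\le L$, let $\varphi^{N,i}$ be obtained from $\varphi$ by deleting the terms $V_{i-1}$ and $V_i$ in that tube. It is a semialgebraic $C^K$ function that agrees with $\varphi$ outside $T_{i-1}\cup T_i$. It does not depend on the points $c_i$ and $e_{i+1}$ of that tube. For $\theta\in\Pi$ put

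$$E^{N,i}:=\big\{(s(x),v(x)/\eta)\ \big|\ x\in N\cap\big(\Gamma_0(\varphi^{N,i}+\theta,\omega)\cup X^0(\omega)\big),\ \|v(x)\|\le3\eta\big\}.$$

These subsets of $[0,\ell)\times\{\|v\|\le3\}$ form finitely many definable families with parameters $(\omega,\theta,\rho,w,\eta,c,e)$. Theorem 2.4 gives a constant $\Lambda$ that is independent of all these parameters.

Since $d>p$, we can choose first $\rho$ and then $w$ so that the bounds (3.3), summed over all $N$ and $i$, are less than $\varepsilon$. Next choose $\eta$ as in Step 2. Finally choose a ball about $0$ in $\Pi$ so small that the conclusions of Step 2 hold in a neighbourhood of $\varphi+\theta$ for all $\theta$ in it.

Choose independently $\theta$ uniformly in this ball, all $c_i,e_i$ uniformly, and $\omega$ according to $\mu$. By Lemma 3.1 and Fubini's theorem, $\dim E^{N,i}\le p$ almost surely. The set $E^{N,i}$ does not depend on $c_i,e_{i+1}$, so Lemma 3.3 applies conditionally on the other variables. Hence, with probability greater than $1-\varepsilon$,

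$$T_i\cap\big(\Gamma_0(\varphi^{N,i}+\theta,\omega)\cup X^0(\omega)\big)=\emptyset\quad\text{for all }N\text{ and }2\le i\le L.\tag{3.5}$$

All events here are definable, hence measurable. Fix $c,e,\theta$ such that (3.5) holds for a set of $\omega$ of measure greater than $1-\varepsilon$.

For each such $\omega$, compactness shows that (3.5) remains true with $\Gamma_\beta$ in place of $\Gamma_0$ for all small $\beta>0$. So one $\beta>0$ works on a set $\Omega'$ with $\mu(\Omega')>1-\varepsilon$.

Let $U$ consist of the functions $f=\varphi+\theta+\tilde f$ with $\|\tilde f\|_{C^K}$ so small that (3.1) applies and the conclusions of Step 2 hold. Put $f^{N,i}:=\varphi^{N,i}+\theta+\tilde f$. Then

$$T_i\cap\operatorname{cl}\Gamma(f^{N,i},\omega)=\emptyset\qquad(f\in U,\ \omega\in\Omega',\ 2\le i\le L).\tag{3.6}$$

*Step 4: the pebble game.* Fix $f\in U$, $\omega\in\Omega'$ and a tube $N$. For $y\in\Sigma(f,\omega)$ let

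$$O(y):=\{i\in\{1,\dots,L\}\mid T_i\text{ contains an evaluation point of }y\}.$$

A point lies in at most two of these sets $T_i$, and they are then consecutive. So $O(y)$ is $r$-small in the sense of Appendix I. We claim that every $y'\in\Sigma(f,\omega)$ close to $y$ satisfies:

(a) $O(y')\subset O(y)$;

(b) if $i\in O(y)\setminus O(y')$ and $i\ge2$, then $i-1\in O(y')$.

Assertion (a) holds because the $T_i$ are closed.

For (b), let $x^l(y)\in T_i$. By (3.6), $x^l(y')\notin\Gamma(f^{N,i},\omega)$ for $y'$ close to $y$. Thus $y'$ belongs to $\Sigma(f,\omega)$ but not to $\Sigma(f^{N,i},\omega)$. The jets of $f$ and $f^{N,i}$ must therefore differ at an evaluation point of $y'$. That point lies in $T_{i-1}\cup T_i$. Since $i\notin O(y')$, it lies in $T_{i-1}$.

By (a) and (b), $O(y)$ is obtained from $O(y')$ by moves of the game, through subsets of $O(y)$. Moves can be reversed. Hence the property "$O(y)$ is $r$-attainable" is locally constant on $\Sigma(f,\omega)$.

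At a starting element, $O(y)\subset\{1\}$ by (3.5), so the property holds there. It therefore holds on the whole connected component. By Lemma A.1(a), $L\notin O(y)$ on that component. So $\mathcal R(f,\omega)\cap T_L=\emptyset$. The two stationary points lie in the interior of $T_L$, and (ii) follows. ∎

## 4 The Euler characteristic and the Enlarged Mangasarian-Fromovitz Constraint Qualification

**Lemma 4.1**

(a) If $\nu\ge3$, there is a round function with exactly one circle, for which $\lambda=0$, and with no isolated stationary point of index 0. If $M$ is a Euclidean ball, it can be chosen with exactly one isolated stationary point, of index 2.

(b) If $\nu\ge4$ and $\chi(M)=0$, there is a round function without isolated stationary points.

**Proof:** We first remove the corners of $M$. By the MFCQ and a partition of unity, there is a smooth vector field $\xi$ near $M$, tangent to $\{h=0\}$, with $Dg_j\,\xi<0$ wherever $g_j$ is active. By compactness there is $\sigma_0>0$ such that $Dg_j\,\xi\le-\sigma_0$ on $M\cap\{g_j\ge-\sigma_0\}$.

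Put $\bar g:=\sum_j\exp(g_j/\sigma)$. The terms with $g_j<-\sigma_0$ are exponentially small as $\sigma\to0$. So, for small $\sigma>0$, we have $D\bar g\,\xi<0$ on $M\cap\{\bar g\ge\frac12\}$, and $\bar g$ has no stationary point there.

The set $W:=M\cap\{\bar g\le\frac12\}$ is a compact smooth $\nu$-manifold, possibly with boundary, on which no inequality is active. The flow of $\xi$ makes $W$ a deformation retract of $M$. Thus $W$ is connected and $\chi(W)=\chi(M)$.

Consider a function on $W$ that is constant, maximal and regular on $\partial W$. After adding a constant and changing the collar, it agrees with $\bar g$ near $\partial W$. Extending it by $\bar g$ creates no stationary points. Together with Theorem 2.6 this proves (b).

For (a), take in the same way a Morse function with exactly one critical point of index 0 (cf. [21, §8]). On a ball take the squared distance from the centre. Near the minimizer the function is $\|x\|^2$ plus a constant, in suitable coordinates $x\in\mathbb R^\nu$.

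Now consider

$$H(x):=(x_1^2+x_2^2-1)^2+x_3^2+\dots+x_\nu^2.$$

Its critical set consists of a circle with $\lambda=0$ and the origin, which has index 2. Its radial derivative is positive for $\|x\|\ge2$. On $2\le\|x\|\le3$, pass from $H$ to $\|x\|^2+\max_{\|x\|\le3}H$ by an increasing radial cut-off. The radial derivative stays positive. Insert a rescaled copy of this function at the minimizer. ∎

**Theorem 4.2** Assume (M). Let a $p$-parametric embedding with $1\le p\le\nu-2$ and $\varepsilon>0$ be given. Then there are a non-empty open set $U\subset C^K(B)$ and a set $\Omega'$ with $\mu(\Omega')>1-\varepsilon$ such that:

(i) every $f\in U$ has exactly one local minimizer on $M$, and all its stationary points are simple;

(ii) this minimizer does not belong to $\operatorname{cl}\mathcal R(f,\omega)$ for any $\omega\in\Omega'$.

If $M$ is a Euclidean ball, $U$ can be chosen so that every $f\in U$ has exactly three stationary points, of indices 0, 1 and 2.

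**Proof:** Apply Theorem 3.4 to the function of Lemma 4.1(a), for which $d=\nu-1>p$. Under the MFCQ every local minimizer is stationary. So the only one is the point of index 0 that belongs to the circle. ∎

The set $U$ contains polynomials, and it meets every dense subset of $C^\infty(B)$. On a ball, the gradient of the constructed functions points outwards along the boundary, and the stable manifolds of the two saddles have measure zero. So the descending gradient flow converges to the minimizer from almost every starting point.

**Theorem 4.3** Assume (M).

(a) Let $\chi(M)\ne0$. For almost every $x^0$, the set $X^0$ of stationary points of $\|x-x^0\|^2$ on $M$ is finite, and the stationary points of

$$P(t):\qquad\min\{tf(x)+(1-t)\|x-x^0\|^2\mid x\in M\},\qquad t\in[0,1],$$

define a deterministic one-parametric embedding with $r=k=1$. For every $f\in C^1(B)$, a connected subset of its solution set joins $X^0\times\{0\}$ to a stationary point of $(P)$.

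(b) Let $\chi(M)=0$. Let a $p$-parametric embedding with $p\ge1$ and $\nu\ge2p+2$, and $\varepsilon>0$, be given. Then there are a non-empty open set $U\subset C^K(B)$ and a set $\Omega'$ with $\mu(\Omega')>1-\varepsilon$ such that $\operatorname{cl}\mathcal R(f,\omega)$ contains no stationary point of $(P)$, for all $f\in U$ and $\omega\in\Omega'$.

**Proof:** (b) Apply Theorem 3.4 to the function of Lemma 4.1(b). Each circle has $\lambda+d=\nu-1\ge2p+1$, so $\max\{\lambda,d\}>p$.

(a) Let $\mathcal N(x)$ be the cone generated by the vectors $\pm Dh_i(x)$ and the active $Dg_j(x)$. By the MFCQ it is the normal cone of $M$ at $x$. Boundedness of the multipliers and Taylor's formula give

$$y^T(x'-x)\le C_1\|y\|\,\|x'-x\|^2\qquad(x,x'\in M,\ y\in\mathcal N(x))$$

with a constant $C_1$. By Federer's criterion [8, §4] there is $\delta_0>0$ such that the nearest point map $\pi$ is single-valued and continuous within distance $\delta_0$ of $M$. Moreover, for $x\in M$ and $\|y\|<\delta_0$, we have $\pi(x+y)=x$ exactly when $y\in\mathcal N(x)$.

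In particular, the semialgebraic graph of $\mathcal N$ has dimension $n$. The map $(x,y)\mapsto x+y/2$ on this graph has finite fibres over almost all $x^0$, so $X^0$ is finite.

For a polynomial $f$, consider the triples $(x,t,a)$ with $t>0$ and $x$ stationary for the problem $P(t)$ formed with $f+a^Tx$. They form a semialgebraic set of dimension $n+1$. For almost all $a\in\mathbb R^n$ the fibre has dimension at most 1. This proves 1-regularity.

Now let $f\in C^1(B)$, and let $f_t$ be the objective of $P(t)$. For small $\delta>0$, the stationary points of $P(t)$ are the fixed points of $x\mapsto\pi(x-\delta D^Tf_t(x))$. This self-map of $M$ is homotopic to the identity, so its fixed point index is $\chi(M)$.

Suppose no connected subset of the compact solution set meets both $t=0$ and $t=1$. Then the solution set splits into two disjoint compact parts, one of which contains all points with $t=0$ and none with $t=1$. The fixed point index of the $t$-slice of that part is independent of $t$. It equals $\chi(M)$ at $t=0$ and $0$ at $t=1$, a contradiction. ∎

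**Corollary 4.4** Let $M$ be the unit sphere in $\mathbb R^n$, $n\ge3$. A deterministic one-parametric embedding that reaches a g.c. point of $(P)$ for a dense set of $f\in C^\infty(B)$ exists if and only if $n$ is odd.

**Proof:** Here the g.c. points are the stationary points, and $\chi(M)=1-(-1)^n$. Theorem 4.3 covers all $n\ne4$. For $n=4$ apply Theorem 3.4 to $f_0=x_1^2+x_2^2$. Its stationary points form two circles, with $(\lambda,d)=(0,2)$ and $(2,0)$. ∎

We now let the constraint vary. Consider

$$\min\{\|x\|^2\mid g(x)\le0,\ x\in B\},$$

and let $g$ take the place of $f$ in Definitions 2.1 and 2.2. The EnMFCQ of [7] excludes all stationary points of $g$ on $B$ at which $g\ge0$. The next theorem shows that excluding only the local minimizers is not enough.

**Theorem 4.5** Let a $p$-parametric embedding with $1\le p\le n-2$ and $\varepsilon>0$ be given. Then there are a non-empty open set $U\subset C^K(B)$ and a set $\Omega'$ with $\mu(\Omega')>1-\varepsilon$ such that:

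(i) every $g\in U$ has exactly three stationary points on $B$, namely a minimizer with $g<0$ and two nondegenerate saddles;

(ii) $g>0$ on $\operatorname{cl}\mathcal R(g,\omega)$ for all $\omega\in\Omega'$.

**Proof:** Repeat the proof of Theorem 4.2 with $M=B$. The numbers $L$ and $b$ in Step 2 do not depend on the minimum value $\alpha$ of $f_0$. So we may add a constant to $f_0$ to obtain $\alpha=\frac34b\ell2^L$.

Where $V_L=0$ we have $V\le2^{L-1}$. Hence, outside the interior of $T_L$,

$$\varphi\ge\alpha-b\ell(1+2^{L-1})=b\ell(2^{L-2}-1)>0.$$

At $s=3L+1$, $v=\eta c_L$ we have $\varphi\le\alpha+\eta^2-b\ell2^L<0$ for small $\eta$. Both inequalities persist under small perturbations, uniformly in $c,e$. The reach avoids $T_L$, which gives (ii). ∎

## 5 Restarts and the number of evaluation points

The bound $L\ge3\cdot2^r$ suggests that additional evaluation points can replace exponentially many restarts. This is true.

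Suppose that, for every $f\in C^{k+1}(B)$, we are given:

- a countable set $Z(f)\subset B$ of *nodes*, containing $x^0$ and described by a definable condition on $(x,j^kf(x))$;
- for each node $\bar x$, a set $C(\bar x,f)\subset B$ of Hausdorff dimension at most 1, described by a definable condition on $(\bar x,x,j^kf(\bar x),j^kf(x))$.

A *restart* leads from a node $\bar x$ to any node that lies with $\bar x$ in a connected subset of $C(\bar x,f)$.

**Lemma 5.1** For every $r$ there is a deterministic one-parametric embedding of order $k$, with $r$ evaluation points, whose reach contains every node obtainable from $x^0$ by at most $2^r-1$ restarts.

**Proof:** Put $X^0:=\{x^0\}$. Let $(x^1,\dots,x^r)\in\Sigma(f)$ if there are an index $l$ and a point $\bar x\in\{x^0\}\cup\{x^j\mid j\ne l\}$ such that

$$x^j\in Z(f)\ \text{ for all }j\ne l,\qquad x^l\in[x^0,\bar x]\cup C(\bar x,f).$$

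This condition is definable, and the trace is a countable union of sets of dimension at most 1.

Let $x^0=\bar x_0,\bar x_1,\dots$ be the nodes of a sequence of restarts. Represent a position $O$ of the pebble game with $|O|\le r$ by placing one evaluation point at each $\bar x_i$, $i\in O$, and the others at $x^0$. To insert $i$, move a point from $x^0$ along the segment to $\bar x_{i-1}$, and then within $C(\bar x_{i-1},f)$ to $\bar x_i$. To delete $i$, do the reverse.

The configurations passed form a connected subset of $\Sigma(f)$. Now apply Lemma A.1(b). ∎

Consequently, no bounded number of such restarts overcomes Theorems 4.2, 4.3(b) and 4.5.

**Theorem 5.2** Let $M=B$ and $n\ge3$. Fix $L$ and $K\ge3$. Consider the functions $\varphi$ of (3.4) with this $L$, formed from the function of Lemma 4.1(a).

(a) Let $L\ge3\cdot2^r$. Every deterministic one-parametric embedding with $r$ evaluation points and $r(k+1)+2\le K$ misses the minimizer on an open set of objectives near some $\varphi$. The number $\eta$ and the distance from $\varphi$ can be taken arbitrarily small.

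(b) Let $L\le2^r-2$. There is a single semialgebraic one-parametric embedding of order 2, with $r$ evaluation points, that reaches the minimizer for all $\rho,w,c,e$, all sufficiently small $\eta$, and all $f$ sufficiently $C^2$-close to $\varphi$.

**Proof:** Part (a) was shown in the proof of Theorem 3.4.

For (b) we work in the part $\|v\|<1$ of the tube, with coordinates $(s,v)$. The nodes are $x^0=(0,0)$, the nondegenerate critical points of $f$, and the points with integer $s$ on the curve

$$\Xi(f):=\{D_vf=0,\ \det D_v^2f\ne0\}.$$

For $\bar x=(\bar s,\bar v)$ let $C(\bar x,f)$ be the union of three sets:

- the circle $v=\bar v$;
- the nondegenerate critical points of the functions $tf+(1-t)\|v-\bar v\|^2$, $t\in[0,1]$, on the slice $s=\bar s+1$;
- the curve $\Xi(f)$.

By the implicit function theorem the nodes are countable and these sets have dimension at most 1.

Consider first $G$ itself, and start at $(3i,a_i)$. The circle leads to $(3i+1,a_i)$. On that slice $G$ is radial about $c_i$, with positive definite Hessian for $\|v-c_i\|\le2\kappa\rho$. So the second set contains the segment from $a_i$ to $c_i$. From there $\Xi(G)$ follows $\gamma_i$ to $(3i+3,a_{i+1})$, and for $i=L$ it continues to the minimizer. Thus $L+1$ restarts suffice.

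The arcs of critical points used are compact and nondegenerate, so this sequence of restarts persists under $C^2$-small perturbations. This covers the term $\delta\|v\|^2$ and the passage from $\varphi$ to $f$. The scalings by $b$ and $\eta$ only reparametrize $t$. Lemma 5.1 completes the proof. ∎

## 6 Conclusions and further remarks

(i) Under (M) and for $\nu\ge4$, no finite one-parametric embedding guarantees a stationary point on a feasible set where the standard embedding of Theorem 4.3(a) does not. The exact condition is $\chi(M)\ne0$. The ball obtained from the EnMFCQ is a special case.

(ii) For $\nu\ge3$, no finite embedding guarantees a local minimizer, even when there is only one. A method that gives this guarantee must use something outside the class, such as jumps by descent or an unbounded number of restarts.

(iii) The bad problems depend on the embedding, and their valleys may be very narrow. We make no claim about a class of problems with fixed bounds on derivatives and condition numbers. Smoothing by convolution and the integration of differential equations use infinitely many values of $f$ and are not covered.

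(iv) The solution set in Lemma 5.1 may branch. We do not claim that it is the set $\Sigma_{gc}$ of a one-parametric optimization problem.

(v) We have not decided goal (A) for $\nu=2$. For $\chi(M)=0$, goal (B) remains open when $\nu=2$, and when $\nu=3$ outside the cases covered by Theorem 3.4.

## A Appendix I

A *position* is a finite set $O\subset\{1,2,\dots\}$. A *move* inserts or deletes a number $i$, and it is allowed if $i=1$ or $i-1\in O$. Every move can be reversed.

A position is *$r$-small* if it is contained in a union of $r$ pairs of consecutive integers. It is *$r$-attainable* if a sequence of moves through $r$-small positions leads to it from $\emptyset$.

Part (b) of the next lemma is Bennett's [3]. Part (a) adapts the bound of Li and Vitányi [19] to pairs.

**Lemma A.1**

(a) All elements of an $r$-attainable position are at most $3(2^r-1)$.

(b) There is a sequence of moves from $\emptyset$, through positions with at most $r$ elements, that inserts $2^r-1$. It necessarily inserts every smaller number before.

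**Proof:** (a) The case $r=0$ is trivial. Let $Q$ be the bound for $r-1$. We show that $2Q+3$ is a bound for $r$.

Take a sequence of moves through $r$-small positions whose final position has an element $\ge Q+3$. Consider its part after the last position that has no such element. This part begins with the position in which $Q+3$ has just been inserted, and that position contains $Q+2$.

Throughout this part, one pair is needed for an element $\ge Q+3$. So the sets $O\cap[1,Q+1]$ are $(r-1)$-small, and they change by allowed moves.

If one of these sets contains $Q+1$, none of them is empty. Otherwise, running the moves forwards or backwards would contradict the bound $Q$. If none of them contains $Q+1$, then $Q+2$ is never deleted. In both cases every position in this part has an element $\le Q+2$.

Therefore the sets $O\cap[Q+4,\infty)$ are $(r-1)$-small. They start empty and, after a shift by $Q+3$, change by allowed moves. So their elements are at most $2Q+3$.

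(b) We show by induction that $\{2^{r-1}\}$ can be obtained from $\emptyset$ through positions with at most $r$ elements. This is clear for $r=1$. For $r\ge2$, first obtain $\{2^{r-2}\}$. Repeat these moves, shifted by $2^{r-2}$, to obtain $\{2^{r-2},2^{r-1}\}$. Then reverse the first sequence.

Now keep $2^{r-1}$ and continue from it in the same way with $r-1$ elements, and so on. This arrives at $2^{r-1}+2^{r-2}+\dots+1=2^r-1$. ∎
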